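\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{One Run of $k$-means++ Is Good for Most Budgets,\\
with Exponentially High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rozho\v{n} showed that on every dataset, for more than half of the budgets
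$k\in\{K,\ldots,2K-1\}$, the $k$-means++ algorithm is an
$O(1)$-approximation with probability at least $1/2$. We prove that with
probability $1-e^{-K}$, a single run is an $O(1)$-approximation for $99\%$
of these budgets at once. More generally, for any $m$ prescribed budgets not
exceeding $N$, with probability $1-e^{-m}$ the ratio is $O(\log(eN/m))$ on
$99\%$ of them. The logarithm is necessary, and for a constant ratio the
failure probability cannot decay faster than exponentially in $K$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a finite dataset $X$ in $\R^d$, the $k$-means objective assigns to a
set $C$ of $k$ centers the cost
\[
  \phi(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_2^2 .
\]
The $k$-means++ algorithm \cite{AV07} starts from a uniformly random data
point and keeps adding data points, each drawn with probability proportional
to its current cost. This rule does not depend on $k$, so one run yields a
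solution for every budget. Let $\ALG^t(X)$ be the cost after $t$ draws, let
$\OPT^t(X)$ be the least cost of any $t$ centers, and put
\[
  \rho_t=\frac{\ALG^t(X)}{\OPT^t(X)},
\]
with $0/0=1$.

For a prescribed $t$, the ratio $\rho_t$ can be $\Omega(\log t)$ with high
probability. Rozho\v{n} \cite{Roz26} discovered that no dataset is this hard
for most budgets. He proved that there is always a set
$G\subseteq\{K,\ldots,2K-1\}$ with $|G|>K/2$ such that
$\Prob[\rho_t\le C]\ge1/2$ for each $t\in G$, where $C$ is a universal
constant.

The constant failure probability cannot be removed one budget at a time. On
some datasets, \emph{every} budget in the range has $\rho_t>C$ with
probability $\Omega(1/C)$ (Proposition~\ref{prop:lower}). Moreover, bounds
on individual ratios, whether in probability or in expectation, allow these
failures to coincide, in which case a constant fraction of the runs would be
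bad on the whole range. We show that this does not happen.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the
following holds for all finite nonempty datasets $X$ and all $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-e^{-K}$, more than $(1-\delta)K$ budgets
$t\in\{K,\ldots,2K-1\}$ satisfy $\rho_t\le C_\delta$.
\item There is a deterministic set $G\subseteq\{K,\ldots,2K-1\}$ with
$|G|>(1-\delta)K$ such that
\[
  \Prob[\rho_t>C_\delta\text{ for all }t\in S]\le\delta^{|S|}
  \qquad\text{for every }S\subseteq G .
\]
\end{enumerate}
\end{theorem}

The theorem of \cite{Roz26} is the case $\delta=1/2$, $|S|=1$ of part (ii).
Part (i) comes from a joint moment bound that holds for an arbitrary set of
budgets, however sparse.

\begin{theorem}\label{thm:moment}
Let $X$ be a finite nonempty dataset, let $S\subseteq\{1,\ldots,N\}$ have
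$m\ge1$ elements, and put $\lambda=\log(eN/m)$. For every $\eps\in(0,1)$,
\[
  \E\prod_{t\in S}\max\Bigl\{1,\frac{\rho_t}{\lambda}\Bigr\}^{1-\eps}
  \le\Bigl(\frac{C}{\eps^3}\Bigr)^{m},
\]
where $C$ is a universal constant.
\end{theorem}

Take $\eps=1/2$ and apply Markov's inequality. With probability at least
$1-e^{-m}$, the geometric mean of the ratios on $S$ is $O(\log(eN/m))$, and
so are $99\%$ of the ratios themselves. Taking $\eps$ small gives a tail
bound for the number of bad budgets in a run.

\begin{corollary}\label{cor:count}
There is a universal constant $C$ such that, for all $X$, all
$1\le m\le N$, and all $\Lambda\ge3$,
\[
  \Prob\bigl[\rho_t>\Lambda\text{ for at least $m$ budgets }t\le N\bigr]
  \le\Bigl(\frac{CN\log^4\Lambda}{m\Lambda}\Bigr)^{m}.
\]
\end{corollary}

Apart from the factor $\log^4\Lambda$, this is the usual bound for $N$
independent events of probability $O(1/\Lambda)$. In
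Section~\ref{sec:lower} we show that the corollary is tight up to
$O(\log^4\Lambda)$ in the base of the exponential. We also show that
Theorem~\ref{thm:moment} has the right order of $\lambda$, and that no bound
$e^{O(m)}$ holds for $\eps=0$.

\subsection{Related work}

\paragraph{Fixed-budget guarantees.}
Arthur and Vassilvitskii \cite{AV07} showed that the worst-case value of
$\E\rho_k$ is $\Theta(\log k)$. The constant was improved in
\cite{MRS20,KN26}, and Reddy \cite{Red26} found the exact value, which is
$2H_{k-1}+2$ for $k\ge19$. The high-probability lower bound mentioned above
is due to Brunsch and R\"oglin \cite{BR13}.

\paragraph{Oversampling.}
With $k+\Delta$ centers and $1\le\Delta\le k$, the expected cost is
$O(\log(2k/\Delta))$ times $\OPT^k(X)$ \cite{MRS20}; see
\cite{ADK09,Wei16} for earlier bounds and \cite{KN26} for sharper ones.
These results compare with the optimum for fewer centers, which can be
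arbitrarily larger than our benchmark. For adaptive sampling in low-rank
approximation, bounds have been obtained by controlling the product of the
successive residual errors \cite{DV06,Epp26}. Theorem~\ref{thm:moment} also
concerns such a product, but the determinant identities behind those proofs
are not available here.

\paragraph{Smoothed and incremental models.}
The closest work is \cite{Roz26}, which brought budget-smoothed analysis
\cite{RZ22} to $k$-means++. We borrow its count of wasted centers and, for
Theorem~\ref{thm:main}(ii), its blocks of comparable optimum cost.
Algorithms designed for the purpose achieve a constant ratio at all budgets,
with nested centers \cite{MP03} or nested clusters \cite{Pla06,LNRW10}. Our
analysis uses the standard idea from this literature of linking solutions
whose costs decrease geometrically. It also uses random dominating
ultrametrics, which have been applied to clustering before \cite{MN10}, and
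the fact that clustering in an ultrametric amounts to sorting weights on a
tree (see \cite{Dra25}). All the statements we need for the upper bounds are
proved below.

\subsection{Our method, in a nutshell}

The usual analysis fixes an optimal clustering and counts the samples that
fall into clusters already hit. With many budgets there are many unrelated
clusterings, and one sample can be wasted in all of them. We replace them by
a single binary tree with weighted internal nodes. The total weight outside
the $t-1$ heaviest nodes plays the role of $\OPT^t(X)$.

Every sample after the first \emph{closes} exactly one node, in the sense
that both children of the node now contain a center. Let a step last for the
reciprocal of the current cost. We show that the probability that given
nodes close by given deadlines is at most the product of their weights and
deadlines. This product bound substitutes for independence.

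The cost at budget $t$ can then be large for only three reasons. The run may
reach $t$ unusually early, it may have closed unusually many light nodes by
then, or it may have missed some expensive subtrees for a long time. The
product bound controls the first two jointly over all budgets. A potential
function controls the third, and this is the only place where $\log(N/m)$
enters.

\section{Preliminaries}\label{sec:prelim}

The dataset is a multiset with $n$ distinct \emph{locations}. A subset of
$X$ always contains all copies of each of its locations, and its size and
sums over it count multiplicities. Let $C_i=\{c_1,\ldots,c_i\}$ be the first
$i$ centers. No location is drawn twice, so we let the algorithm run until
$C_n$. We have $\rho_t=1$ for $t\ge n$, and so we assume $n\ge2$. Logarithms
are natural, and $\log_+y=\log\max\{1,y\}$.

For $1\le i<n$, write $a_i=\OPT^i(X)$ and $\phi_i=\ALG^i(X)$. Both sequences
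are nonincreasing, and $\phi_i\ge a_i>0$. \emph{Step $i$} draws $c_{i+1}$,
and we say that it ends at time
\[
  s_i=\sum_{l=1}^{i}\frac1{\phi_l},\qquad s_0=0 .
\]
Note that $s_i$ is known before step $i$ is made. This clock is a discrete
version of the exponential race in \cite{MRS20}.

A \emph{hierarchy} is a rooted binary tree whose leaves are the $n$
locations. For an internal node $v$, let $A_v$ and $B_v$ be the sets of
points below its two children, with $|A_v|\le|B_v|$. Let $\Delta_v$ be the
squared diameter of $A_v\cup B_v$. The \emph{weight} of $v$ is
\[
  w_v=10\,|A_v|\,\Delta_v .
\]
We name the internal nodes $1,\ldots,n-1$ so that $w_1\ge\cdots\ge w_{n-1}$,
and for $1\le t<n$ we put
\[
  b_t=\sum_{v\ge t}w_v,\qquad \gamma_t=\max\{1,b_t/a_t\}.
\]

\section{Analysis}\label{sec:analysis}

\subsection{Choosing the reference hierarchy}

We first find a hierarchy in which $b_t$ is at most a constant times $a_t$,
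on geometric average over the budgets of interest.

\begin{lemma}\label{lem:tree}
For every $S\subseteq\{1,\ldots,n-1\}$ there is a hierarchy with
$\prod_{t\in S}\gamma_t\le e^{O(|S|)}$.
\end{lemma}

\begin{proof}
It suffices to construct a random hierarchy with $\E\log\gamma_t=O(1)$ for
every $t$. Scale the data so that $a_1=1$.

\emph{An auxiliary tree.}
For $j\ge0$, let $k_j$ be the least $k\ge1$ with $\OPT^k(X)\le16^{-j}$, and
let $F_j$ be an optimal set of $k_j$ centers. Fix $H$ with $k_H=n$, so that
$F_H$ is the set of locations. Form a rooted tree whose layer $j$ is a copy
of $F_j$, for $0\le j\le H$. Join each vertex of layer $j+1$ to a nearest
vertex of layer $j$ by an edge of \emph{level} $j$.

For $x\in X$, let $x_j$ be its ancestor in layer $j$, and let
$\ell_j(x)=\|x_j-x_{j+1}\|$. Then
\[
  \ell_j(x)\le\|x-x_{j+1}\|+\operatorname{dist}(x,F_j),\qquad
  \|x-x_j\|\le2\|x-x_{j+1}\|+\operatorname{dist}(x,F_j).
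\]
Hence $D_j=(\sum_x\|x-x_j\|^2)^{1/2}$ satisfies $D_j\le2D_{j+1}+4^{-j}$.
Since $D_H=0$, we get $D_j\le2\cdot4^{-j}$ and
\begin{equation}\label{eq:level}
  \sum_{x\in X}\ell_j(x)^2\le(D_{j+1}+4^{-j})^2\le3\cdot16^{-j}.
\end{equation}

\emph{A dominating ultrametric.}
Draw independent $Z_0,\ldots,Z_{H-1}$ with $\Prob[Z_j\ge y]=y^{-1/4}$ for
$y\ge1$, and call $Z_j$ the \emph{mark} of every edge of level $j$. An edge
has \emph{class} $r\in\mathbb Z$ if its length lies in $(2^{r-1},2^r]$. For
an edge $f$ of class $r$, list the edges of class $r$ on the way from $f$ to
the root, starting with $f$. Let $\nu(f)$ be the largest $\nu\ge0$ such that
the list has at least $\nu$ entries and its first $\nu$ entries have marks
below $\nu^2$. These marks are independent, so for $\nu\ge1$,
\[
  \Prob[\nu(f)=\nu]\le(1-\nu^{-1/2})^\nu\le e^{-\sqrt\nu}.
\]
In particular $\E\nu(f)^4=O(1)$. If $f$ has level $j$, give it the
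\emph{label} $2^r\max\{Z_j,\nu(f)^2\}$. For edges of length zero, set both
the label and $\nu(f)$ to zero.

Consider a path from a vertex to one of its ancestors, and let $M$ be its
largest label. Suppose that it has exactly $\nu\ge1$ edges of class $r$.
Either one of them has mark at least $\nu^2$, or the lowest one has
$\nu(f)\ge\nu$. In both cases $M\ge2^r\nu^2$. The length of the path is
therefore at most
\[
  \sum_{r:\,2^r\le M}2^r\sqrt{M/2^r}\le3.5M .
\]
For locations $x,y$ in layer $H$, let $u(x,y)$ be the largest label on the
path between them. Then $u$ is an ultrametric and $\|x-y\|\le7u(x,y)$.

\emph{The hierarchy.}
Call the equivalence classes of the relation $u\le2^r$ the \emph{$r$-cells}.
Suppose that an $(r+1)$-cell consists of the $r$-cells $Q_1,Q_2,\ldots$,
with $|Q_1|\ge|Q_2|\ge\cdots$. For each $i\ge2$, create a node with children
$Q_1\cup\cdots\cup Q_{i-1}$ and $Q_i$. Its weight is $O(4^r|Q_i|)$. Doing
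this for all cells gives a hierarchy.

Let $F$ be a set of $k$ locations, where $1\le k\le t$. If $q$ of the cells
$Q_i$ meet $F$, discard the nodes with $2\le i\le q$. Over the whole
hierarchy, this discards $k-1$ nodes. The sum of $|Q_i|$ over the remaining
nodes of this $(r+1)$-cell is at most the total size of those $Q_i$ that
miss $F$. Their points satisfy $u(x,F)>2^r$. Summing over all cells gives
\begin{equation}\label{eq:ultra}
  b_t=O\Bigl(\sum_{x\in X}\ \sum_{r:\,2^r<u(x,F)}4^r\Bigr)
     =O\Bigl(\sum_{x\in X}u(x,F)^2\Bigr).
\end{equation}

Now choose $j$ with $16^{-j-1}<a_t\le16^{-j}$, so that $k_j\le t$. Let
$h(x)$ be the largest label between $x$ and $x_j$. From each group of
locations with a common ancestor in layer $j$, put into $F$ one that
minimizes $h$. Then $u(x,F)\le h(x)$ for all $x$. Writing $f_i(x)$ for the
edge of level $i$ above $x$, we have
$h(x)^2\le\sum_{i\ge j}4\ell_i(x)^2(Z_i^2+\nu(f_i(x))^4)$. By
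\eqref{eq:level} and \eqref{eq:ultra},
\[
  \frac{b_t}{a_t}
  =O\Bigl(\sum_{i\ge j}16^{j-i}Z_i^2\Bigr)
  +O\Bigl(16^j\sum_{i\ge j}\sum_{x\in X}\ell_i(x)^2\nu(f_i(x))^4\Bigr).
\]
The second term has expectation $O(1)$ by \eqref{eq:level}. Since
$y\mapsto y^{1/10}$ is subadditive and $\E Z_i^{1/5}=5$, it follows that
$\E(b_t/a_t)^{1/10}=O(1)$. Finally,
$\log\gamma_t\le10(b_t/a_t)^{1/10}$.
\end{proof}

\subsection{Closing times}

Fix a hierarchy. Given the current centers, an internal node is
\emph{empty}, \emph{open}, or \emph{closed} if zero, one, or two of its
children contain a center. The points below the center-free child of an open
node form an \emph{uncovered set}. For the centers $C_i$, exactly $i-1$
nodes are closed, and the uncovered sets partition $X\setminus C_i$.

We carry out step $i$ in two stages. First, select an uncovered set $Q$ with
probability $\phi(Q,C_i)/\phi_i$. Its parent $v$ closes, and we put
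$\tau_v=s_i$. Second, descend from $Q$ to a leaf, always choosing a child
with probability proportional to its cost under $C_i$. The internal nodes
passed on the way change from empty to open. The first center is drawn by a
descent from the root, with probabilities proportional to sizes.

When a descent passes through $v$, let $Q'$ be the child that it does not
enter. Define
\[
  R_v=\min\{\phi(Q',C),\ |Q'|\Delta_v\},
\]
where $C$ is the set of centers before this draw and
$\phi(Q',\emptyset)=\infty$. As long as $v$ is open, its uncovered set costs
at most $R_v$. The next lemma adapts the one-cluster estimate of
\cite{AV07}.

\begin{lemma}\label{lem:first}
Conditional on everything that happens before the descent chooses a child of
$v$, the expectation of $R_v$ is at most $w_v/2$.
\end{lemma}

\begin{proof}
We drop the subscript $v$. In the first descent, the expectation is
$2|A||B|\Delta/(|A|+|B|)\le2|A|\Delta$. In a later one, put
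$\phi_A=\phi(A,C)$ and $\phi_B=\phi(B,C)$. The expectation is
\[
  \frac{\phi_A\min\{\phi_B,|B|\Delta\}+\phi_B\min\{\phi_A,|A|\Delta\}}
       {\phi_A+\phi_B}.
\]
Averaging $\operatorname{dist}(x,C)^2\le2\operatorname{dist}(y,C)^2+2\Delta$
over $x\in A$ and $y\in B$ gives $\phi_A\le2|A|\phi_B/|B|+2|A|\Delta$. So
the first term of the numerator is at most $4|A|\Delta\phi_B$. The second is
at most $|A|\Delta\phi_B$.
\end{proof}

For $T>0$, let
\[
  p_v(T)=\max\bigl\{\one_{\{\tau_v\le T\}},\ \min\{1,R_vT\}\bigr\}.
\]
This is the distribution function of a random probability measure on
$(0,\tau_v]$, which we denote by $dp_v$.

\begin{lemma}\label{lem:product}
For any deterministic nonincreasing functions
$f_v\colon(0,\infty)\to[0,\infty)$,
\[
  \E\exp\Bigl(\sum_v\int f_v\,dp_v\Bigr)
  \le\exp\Bigl(\sum_vw_v\int_0^\infty\bigl(e^{f_v(T)}-1\bigr)\,dT\Bigr).
\]
\end{lemma}

\begin{proof}
We first show that for every set $V$ of internal nodes and all deadlines
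$T_v>0$,
\begin{equation}\label{eq:product}
  \E\prod_{v\in V}p_v(T_v)\le\prod_{v\in V}w_vT_v .
\end{equation}
When the centers are $C_i$, assign to $v\in V$ the value
\[
  M_v=\begin{cases}
    w_vT_v&\text{if $v$ is empty},\\
    R_vT_v+R_v(T_v-s_{i-1})_+&\text{if $v$ is open},\\
    R_vT_v+\one_{\{\tau_v\le T_v\}}&\text{if $v$ is closed}.
  \end{cases}
\]
Before the first draw, $\prod_{v\in V}M_v$ is the right side of
\eqref{eq:product}. At the end, $M_v\ge p_v(T_v)$. It suffices to show that
the product is a supermartingale.

A descent changes one factor at a time, from $w_vT_v$ to at most $2R_vT_v$.
By Lemma~\ref{lem:first}, this does not increase the product in expectation.

The first stage of step $i$ changes only the factors of the set
$V'\subseteq V$ of open nodes. For $v\in V'$, let
$M'_v=R_vT_v+R_v(T_v-s_i)_+$. This is the new value of $v$ if it stays open.
If it closes, its new value is at most $M'_v+\one_{\{s_i\le T_v\}}$. Only
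one node closes, and $v$ does so with probability at most $R_v/\phi_i$. The
expected new product over $V'$ is thus at most
\[
  \prod_{v\in V'}M'_v
  +\sum_{v\in V'}\frac{R_v\one_{\{s_i\le T_v\}}}{\phi_i}
     \prod_{v'\in V'\setminus\{v\}}M'_{v'}
  \le\prod_{v\in V'}\Bigl(M'_v+\frac{R_v\one_{\{s_i\le T_v\}}}{\phi_i}\Bigr)
  \le\prod_{v\in V'}M_v ,
\]
where we used $s_i-s_{i-1}=1/\phi_i$. This proves \eqref{eq:product}.

Put $g_v=e^{f_v}-1$; we may assume that each $g_v$ is integrable. Jensen's
inequality gives $\exp(\int f_v\,dp_v)\le1+\int g_v\,dp_v$. Each nonempty
level set $\{g_v>y\}$ is an interval starting at $0$. Integrating
\eqref{eq:product} over these level sets yields
\[
  \E\prod_{v\in V}\int g_v\,dp_v\le\prod_{v\in V}w_v\int_0^\infty g_v(T)\,dT .
\]
Summing over all $V$ bounds the expectation in the lemma by
$\prod_v(1+w_v\int_0^\infty g_v)$, which proves the claim.
\end{proof}

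\subsection{Comparing the run with a schedule}

Fix also a nonempty set $S\subseteq\{1,\ldots,n-1\}$. Define the
deterministic nondecreasing \emph{schedule}
\[
  \sigma_v=\sum_{t\in S,\ t\le v}\frac1{b_t}\qquad(1\le v<n).
\]
Exchanging the sums shows that
\begin{equation}\label{eq:schedule}
  \sum_vw_v\sigma_v=|S| .
\end{equation}
Also, every nonincreasing $\psi\ge0$ satisfies
\begin{equation}\label{eq:riemann}
  \sum_{t\in S,\ t\le v}\frac{\psi(\sigma_t)}{b_t}
  \le\int_0^{\sigma_v}\psi(\xi)\,d\xi .
\end{equation}
For $t\in S$, put
\[
  \alpha_t=\max\Bigl\{1,\frac{\sigma_t}{s_t}\Bigr\},\qquad
  W_t(T)=\sum_{v\ge t}p_v(T),\qquad
  Y_t=\sup_{T\ge\sigma_t}\frac{W_t(T)}{Tb_t}.
\]
Thus $\alpha_t$ measures how far the run is ahead of the schedule. The
quantity $W_t(T)$ is our analogue of the number of centers wasted by time
$T$ relative to budget $t$.

\begin{lemma}\label{lem:early}
For every $\eta\in(0,1)$, we have
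$\E\prod_{t\in S}\alpha_t^{1-\eta}\le(e/\eta)^{|S|}$.
\end{lemma}

\begin{proof}
We claim that for every $T>0$,
\[
  |\{t<n:\ s_t\le T<\eta\sigma_t\}|\le|\{v:\ \tau_v\le T<\eta\sigma_v\}| .
\]
Let $q$ be the least index with $\eta\sigma_q>T$; if there is none, both
sides vanish. If $M$ steps end by time $T$, the left side is $(M-q+1)_+$.
These steps close $M$ distinct nodes, of which at most $q-1$ have index
below $q$. This proves the claim.

Integrating the claim against $dT/T$ gives
\[
  \sum_{t\in S}\log_+\frac{\eta\sigma_t}{s_t}
  \le\sum_v\log_+\frac{\eta\sigma_v}{\tau_v}.
\]
Apply Lemma~\ref{lem:product} with $f_v(T)=(1-\eta)\log_+(\eta\sigma_v/T)$.
We have $f_v(\tau_v)\le\int f_v\,dp_v$ and
$\int_0^\infty(e^{f_v}-1)=(1-\eta)\sigma_v$. By \eqref{eq:schedule},
\[
  \E\prod_{t\in S}\max\{1,\eta\sigma_t/s_t\}^{1-\eta}\le e^{|S|}.
\]
It remains to note that $\alpha_t\le\eta^{-1}\max\{1,\eta\sigma_t/s_t\}$.
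\end{proof}

\begin{lemma}\label{lem:waste}
We have $\E\exp\bigl(\frac18\sum_{t\in S}Y_t\bigr)\le e^{16|S|}$.
\end{lemma}

\begin{proof}
For integers $k\ge1$, let $Y_{t,k}=W_t(2^k\sigma_t)/(2^k\sigma_tb_t)$. Since
$W_t$ is nondecreasing, $Y_t\le2\sup_kY_{t,k}$. Fix positive integers
$(k_t)_{t\in S}$ and put $T_t=2^{k_t}\sigma_t$. Then
\[
  \frac14\sum_{t\in S}k_tY_{t,k_t}=\sum_v\int f_v\,dp_v,
  \qquad\text{where}\quad
  f_v(T)=\frac14\sum_{t\in S,\ t\le v}\frac{k_t\one_{\{T\le T_t\}}}{T_tb_t}.
\]
Since $k\le2\cdot2^{k/2}$, we have $k_t/T_t\le2/\sqrt{\sigma_tT_t}$. Hence
\eqref{eq:riemann} gives
\[
  f_v(T)\le\frac12\int_0^{\sigma_v}\frac{d\xi}{\sqrt{\xi\max\{\xi,T\}}}
  \le1+\frac12\log_+\frac{\sigma_v}{T}.
\]
For $T\ge\sigma_v$ this implies $e^{f_v(T)}-1\le2f_v(T)$. For $T<\sigma_v$
it implies $e^{f_v(T)}\le e\sqrt{\sigma_v/T}$. Therefore
\[
  \sum_vw_v\int_0^\infty(e^{f_v}-1)
  \le\sum_vw_v\Bigl(2\int_0^\infty f_v+6\sigma_v\Bigr)
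  =\frac12\sum_{t\in S}k_t+6|S|\le7\sum_{t\in S}k_t .
\]
By Lemma~\ref{lem:product},
\[
  \E\exp\Bigl(\sum_{t\in S}k_t\bigl(Y_{t,k_t}/4-8\bigr)\Bigr)
  \le\exp\Bigl(-\sum_{t\in S}k_t\Bigr).
\]
Summing over all choices of $(k_t)$ and using $\sum_{k\ge1}e^{-k}<1$, we get
\[
  \E\exp\Bigl(\sum_{t\in S}\sup_{k\ge1}k\bigl(Y_{t,k}/4-8\bigr)\Bigr)\le1 .
\]
Each supremum is at least $-8$, by taking $k=1$. It is also at least
$\sup_kY_{t,k}/4-8$ whenever this number is positive. In either case it is
at least $Y_t/8-16$.
\end{proof}

\subsection{Overloaded sets}

Fix $1\le m\le N$ and put $\beta=64+16\log(N/m)$. The \emph{load} at step
$i$ of a set $Q$ uncovered for $C_i$ is $y_Q=s_i\,\phi(Q,C_i)$. We call $Q$
\emph{overloaded} if $y_Q\ge\beta$. Let $\pi_i$ be the conditional
probability, given the past, that step $i$ selects an overloaded set. Put
\[
  J=\sum_{i\le\min\{N,n-1\}}\pi_i,\qquad
  J_t=\sum_{i\le t:\ s_i>s_t/2}\pi_i .
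\]

\begin{lemma}\label{lem:cost}
In every run and for every $t\in S$, we have
$s_t\phi_t\le2\beta W_t(s_t)+2J_t$.
\end{lemma}

\begin{proof}
The left side is the sum of the loads at step $t$. Exactly $t-1$ nodes are
closed for $C_t$. So the number of open nodes $v<t$ is at most the number of
closed nodes $v\ge t$, and each of the latter has $p_v(s_t)=1$. An open node
$v\ge t$ with uncovered set $Q$ has $p_v(s_t)\ge\min\{1,y_Q\}$. Thus
$\sum_Q\min\{1,y_Q\}\le W_t(s_t)$, and the loads below $2\beta$ sum to at
most $2\beta W_t(s_t)$.

Let $P$ be the union of the uncovered sets with load at least $2\beta$.
Consider a step $i\le t$ with $s_i>s_t/2$. Each of these sets lies in a set
uncovered for $C_i$, which is overloaded because costs only decrease over
time. Hence $\pi_i\ge\phi(P,C_t)/\phi_i$. The durations $1/\phi_i$ of these
steps sum to at least $s_t/2$, and so $s_t\phi(P,C_t)\le2J_t$.
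\end{proof}

Each step adds one unit of load in total, and the selected set is likely to
break into substantially cheaper pieces. This makes large loads rare.

\begin{lemma}\label{lem:load}
We have $\E e^{J/8}\le e^{m/8}$.
\end{lemma}

\begin{proof}
For $y\ge0$, define
\[
  h(y)=\min\{1,e^{(y-\beta)/16}\},\qquad
  f(y)=\frac18\int_0^yh,\qquad
  g(y)=f(y)-f(y/4)-f(3y/4).
\]
The function $f$ is increasing and convex with $f(0)=0$, and hence
superadditive. Convexity also makes $g$ nonnegative and nondecreasing. For
$64\le y\le\beta$,
\[
  g(y)=2h(y)(1-e^{-y/64})(1-e^{-3y/64})\ge h(y).
\]
By monotonicity, $g(y)\ge h(y)$ for all $y\ge64$, and then
$\frac12(1-e^{-g(y)})\ge h(y)/4$. For $y<64$ we have $y<\beta$ and
$h(y)\le m/N$. It follows that for all $y\ge0$,
\begin{equation}\label{eq:drift}
  f'(y)+\frac18\one_{\{y\ge\beta\}}-\frac12\bigl(1-e^{-g(y)}\bigr)
  \le\frac{m}{8N}.
\end{equation}

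Let $\Phi_i=\sum_Qf(s_{i-1}\phi(Q,C_i))$, where the sum is over the sets
uncovered for $C_i$. Then $\Phi_1=0$ and $\Phi_i\ge0$. Condition on the past
before step $i$, and let $q_Q=\phi(Q,C_i)/\phi_i$ be the probability of
selecting $Q$. Since $y_Q=s_{i-1}\phi(Q,C_i)+q_Q$, convexity gives
\[
  \sum_Qf(y_Q)\le\Phi_i+\sum_Qq_Qf'(y_Q).
\]

A set $Q$ that is not selected contributes at most $f(y_Q)$ to $\Phi_{i+1}$.
Suppose now that $Q$ is selected. Lay out its leaves from left to right as
subintervals of $[0,1]$, with lengths proportional to their costs. We may
draw the new center by choosing a uniform $U\in[0,1]$. Every new uncovered
set lies entirely to the left or entirely to the right of that center. By
superadditivity, the new sets contribute at most $f(Uy_Q)+f((1-U)y_Q)$ to
$\Phi_{i+1}$. This is always at most $f(y_Q)$, and it is at most
$f(y_Q)-g(y_Q)$ when $U\in[1/4,3/4]$.

Consequently, the conditional expectation of
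$\exp(\Phi_{i+1}-\Phi_i+\pi_i/8)$ is at most
\[
  \exp\Bigl(\sum_Qq_Q\bigl(f'(y_Q)+\tfrac18\one_{\{y_Q\ge\beta\}}\bigr)\Bigr)
  \Bigl(1-\frac12\sum_Qq_Q\bigl(1-e^{-g(y_Q)}\bigr)\Bigr)
  \le e^{m/(8N)},
\]
by \eqref{eq:drift}. Iterating over at most $N$ steps proves the lemma.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Budgets $t\ge n$ contribute a factor of $1$. Delete them from $S$, keeping
$m$ and $\lambda$ unchanged. We may assume that $1\le|S|\le m$. Take the
hierarchy of Lemma~\ref{lem:tree}, and put $\eta=\eps/3$.

For $t\in S$, let $T_t=\max\{s_t,\sigma_t\}=\alpha_ts_t$.
Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:pointwise}
  \frac{\phi_t}{b_t}
  \le\alpha_t\,\frac{2\beta W_t(T_t)+2J_t}{T_tb_t}
  \le2\beta\,\alpha_t^{1+\eta}(Y_t+\Gamma_t),
  \qquad\text{where}\quad
  \Gamma_t=\frac{J_t\,s_t^{\eta}}{b_tT_t^{1+\eta}}.
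\end{equation}
Step $i$ contributes to $J_t$ only if $s_i\le s_t<2s_i$. By
\eqref{eq:riemann},
\[
  \sum_{t\in S}\Gamma_t
  \le\sum_{i\le\min\{N,n-1\}}\pi_i(2s_i)^\eta
     \int_0^\infty\frac{d\xi}{\max\{s_i,\xi\}^{1+\eta}}
  =2^\eta\Bigl(1+\frac1\eta\Bigr)J\le\frac{4J}{\eta}.
\]

Let $L=J+\sum_{t\in S}Y_t$. Lemmas~\ref{lem:waste} and~\ref{lem:load} and
the Cauchy--Schwarz inequality give $\E e^{L/16}\le e^{9m}$. By the AM--GM
inequality and the bound $1+y\le(16/\eta)e^{\eta y/16}$,
\[
  \prod_{t\in S}(1+Y_t+\Gamma_t)
  \le\Bigl(\frac4\eta\Bigr)^m\Bigl(1+\frac Lm\Bigr)^m
  \le\Bigl(\frac{64}{\eta^2}\Bigr)^me^{\eta L/16}.
\]
We have $\rho_t\le\gamma_t\phi_t/b_t$ and $\beta\le64\lambda$. Moreover,
$(1+\eta)(1-\eps)\le(1-\eta)^2$. So \eqref{eq:pointwise} and
Lemma~\ref{lem:tree} imply
\[
  \prod_{t\in S}\max\Bigl\{1,\frac{\rho_t}{\lambda}\Bigr\}^{1-\eps}
  \le\frac{e^{O(m)}}{\eta^{2m}}
  \Bigl(\prod_{t\in S}\alpha_t^{1-\eta}\Bigr)^{1-\eta}
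  \bigl(e^{L/16}\bigr)^{\eta}.
\]
By H\"older's inequality and Lemma~\ref{lem:early}, the expectation of the
right side is at most $e^{O(m)}\eta^{-3m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The bound is trivial if $N/m>\Lambda$. Otherwise $\lambda\le2\log\Lambda$.
Apply Theorem~\ref{thm:moment} with $\eps=1/\log\Lambda$. For each set $S$
of $m$ budgets, Markov's inequality gives
\[
  \Prob[\rho_t>\Lambda\text{ for all }t\in S]
  \le\Bigl(\frac{C}{\eps^3}\Bigl(\frac\lambda\Lambda\Bigr)^{1-\eps}\Bigr)^m
  \le\Bigl(\frac{2eC\log^4\Lambda}{\Lambda}\Bigr)^m .
\]
There are at most $(eN/m)^m$ such sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Corollary~\ref{cor:count} with $N=2K$ and
$m=\lceil\delta K\rceil$. If $\Lambda$ is large enough in terms of $\delta$,
the bound is at most $e^{-m/\delta}\le e^{-K}$.

For (ii), we select $G$ as in \cite{Roz26}, by discarding the beginning of
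each block of comparable optimum costs. Partition
$\{1,\ldots,\min\{2K-1,n-1\}\}$ into blocks according to the value of
$\lfloor\log_2a_t\rfloor$. Let $p(t)$ be the first index of the block of
$t$, and let $d_t=t-p(t)+1$. For the first index $p$ of a block, put
\[
  z_p=\sum_{i<p}\sqrt{a_p/a_i}.
\]
If $p$ begins the $j$th block after the block of $i$, then
$a_p/a_i\le2^{1-j}$. Hence $\sum_pz_p<7K$, and fewer than $\delta K$ indices
satisfy $d_t<\delta z_{p(t)}/7$. Let $G$ be $\{K,\ldots,2K-1\}$ with these
indices removed.

Let $S\subseteq G$ be nonempty and let $\Lambda\ge1$. We may assume that $S$
contains no $t\ge n$, since such a budget has $\rho_t=1$. Put
\[
  S'=\bigcup_{t\in S}\{p(t),\ldots,t\}.
\]
We use the hierarchy of Lemma~\ref{lem:tree} and the schedule for $S'$.

Suppose that $\rho_t>\Lambda$ for all $t\in S$. Consider a block that meets
$S$. Let $p$ be its first index and let $t$ be its last element in $S$. For
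$i\le t$ we have $\phi_i\ge\max\{a_i,\Lambda a_t\}\ge\sqrt{\Lambda a_ia_t}$.
Since $t\in G$ and $a_t>a_p/2$,
\[
  s_t\le\frac{z_p+d_t}{a_t\sqrt\Lambda}\le\frac{16d_t}{\delta a_p\sqrt\Lambda}.
\]
For $1\le j\le d_t$, put $i=p+j-1$ and $l=p+\lfloor j/2\rfloor$. The indices
$l,\ldots,i$ all lie in $S'$, so
$\sigma_i\ge j/(2b_l)\ge j/(2\gamma_la_p)$. Thus
\[
  \alpha_i\ge\frac{\sigma_i}{s_t}
  \ge\frac{j}{d_t}\cdot\frac{\delta\sqrt\Lambda}{32\gamma_l}.
\]
Each $l$ occurs at most twice, and $\prod_{j\le d_t}(j/d_t)\ge e^{-d_t}$.
Multiplying over all $j$ and all blocks, and using Lemma~\ref{lem:tree}, we
obtain
\[
  \prod_{i\in S'}\alpha_i\ge(c\,\delta\sqrt\Lambda)^{|S'|}
\]
for a universal $c>0$. By Lemma~\ref{lem:early} with $\eta=1/2$, this event
has probability at most
$\bigl(2e\,(c\,\delta\sqrt\Lambda)^{-1/2}\bigr)^{|S'|}$. For $\Lambda$ large
enough in terms of $\delta$, this is at most
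$\delta^{|S'|}\le\delta^{|S|}$. Let $C_\delta$ be the larger of the values
of $\Lambda$ chosen in the two parts.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The order of $\lambda$ in Theorem~\ref{thm:moment} is forced by a known
instance. For $1\le m\le k/2$, Makarychev, Reddy, and Shan
\cite[Theorem~C.2]{MRS20} give a dataset on which
$\ALG^{k+m}(X)\ge\frac18\log(k/m)\OPT^k(X)$ with probability at least
$1-e^{-\sqrt k/2}$. On this event, monotonicity gives
$\rho_t\ge\frac18\log(k/m)$ for all $m$ budgets $t\in\{k+1,\ldots,k+m\}$.
The other lower bounds come from a weighted simplex.

\begin{proposition}\label{prop:lower}
Let $1\le m\le N$ and $\Lambda\ge1$. Each of the following holds for some
dataset.
\begin{enumerate}[label=(\roman*)]
\item Every $t\le N$ satisfies $\Prob[\rho_t>\Lambda]\ge1/(5\Lambda)$.
\item With probability at least
$\bigl(\frac1{30}\min\{1,\frac{N}{m\Lambda}\}\bigr)^m$, at least $m$ budgets
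$t\le N$ have $\rho_t>\Lambda$.
\item $\E\prod_{t\le N}\rho_t\ge(N+1)!/2^{N+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take locations $x_1,\ldots,x_{N+1}$ at pairwise distance $1$. Give $x_i$
multiplicity $\mu_i=q^{N+1-i}$, where $q\ge2$ is an integer. The algorithm
draws the locations without replacement, with probabilities proportional to
the multiplicities, and $\phi_t$ is the total multiplicity not yet drawn. We
have $a_t\le\sum_{i>t}\mu_i\le2\mu_{t+1}$. Hence $\rho_t\ge q/2$ whenever
$C_t\ne\{x_1,\ldots,x_t\}$.

For (i), take $q=\lceil3\Lambda\rceil$. With probability $1/(q+1)$, the
location $x_{t+1}$ is drawn before $x_t$, and then $\rho_t>\Lambda$.

For (ii), take $q=\lceil\max\{3\Lambda,N/m\}\rceil$. Given a set
$S\subseteq\{1,\ldots,N\}$ of size $m$, modify the order
$x_1,\ldots,x_{N+1}$ as follows. For each maximal interval $\{i,\ldots,j\}$
of $S$, move $x_{j+1}$ directly in front of $x_i$. In the resulting order,
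$\rho_t>\Lambda$ for all $t\in S$. The total remaining multiplicity is
always at most $(1-1/q)^{-1}$ times the largest remaining one. So this order
has probability at least $q^{-m}(1-1/q)^N\ge q^{-m}e^{-2m}$. Different sets
$S$ give different orders, and there are at least $(N/m)^m$ of them. The
claim follows from $q\le4\max\{\Lambda,N/m\}$ and $4e^2<30$.

For (iii), take $q=2$. For each of the $(N+1)!$ orders, its probability
times $\prod_{t\le N}\phi_t$ equals $\prod_i\mu_i/\sum_i\mu_i$. This is at
least $\frac12\prod_{t\le N}\mu_{t+1}\ge2^{-N-1}\prod_{t\le N}a_t$.
\end{proof}

Part (ii) with $m=N=2K-1$ shows that, for any constant ratio, all budgets in
$\{K,\ldots,2K-1\}$ can fail together with probability $e^{-O(K)}$. Part
(iii) rules out a bound $e^{O(m)}$ in Theorem~\ref{thm:moment} for $\eps=0$.

\section{Concluding remarks}

\paragraph{All ranges at once.}
The failure probabilities in Theorem~\ref{thm:main}(i) are summable. With
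probability at least $1-2e^{-K_0}$, one run is a $C_\delta$-approximation on
a $1-\delta$ fraction of \emph{every} range $\{K,\ldots,2K-1\}$ with
$K\ge K_0$. In particular, $K\ge K_0$ may be chosen after seeing the run.

\paragraph{Other metrics.}
The upper bounds use only the triangle inequality. They hold unchanged for
squared distances in any finite metric space.

\paragraph{Remaining gaps.}
By Corollary~\ref{cor:count}, a ratio of $O(\delta^{-1}\log^4(2/\delta))$
suffices for all but $\delta K$ budgets of the range, with probability
$1-e^{-\delta K}$. Proposition~\ref{prop:lower}(i) shows that
$\Omega(1/\delta)$ is necessary for large $K$. We have not closed this gap.
Also, Theorem~\ref{thm:moment} concerns moments of order below one, so it
does not address the question in \cite{Roz26} about the expected ratio.

\end{document}
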